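# Measuring Sample Quality in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein discrepancies assess a possibly biased sample using only the gradient of the log target density at the sample points. They stand in for the Wasserstein distance to the target, but their known relation to that distance is lossy, and evaluating them generally takes a linear program solver or quadratic time. We remove both obstacles in every fixed dimension. We construct a parameter-free Stein discrepancy that lies within constant factors of the 1-Wasserstein distance for every dissipative target with Lipschitz score, and we compute it deterministically in time near-linear in the sample size. No kernel discrepancy admits such an equivalence. For arbitrary targets, the same algorithm computes the classical Stein discrepancy, an infinite-dimensional program, to any fixed relative accuracy in near-linear time. We also approximate the graph Stein program in time near-linear in its size and polynomial in the dimension, and we track the classical discrepancy up to a logarithmic factor in one pass with polylogarithmic memory.

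## 1 Introduction

Approximate Markov chain Monte Carlo methods gain speed by settling for the wrong stationary distribution, so diagnostics that presume a correct limit cannot be used to tune them. Gorham and Mackey [1] proposed to judge such samples by their *classical Stein discrepancy*, the largest sample average over a class of test functions with mean zero under the target. They showed that it determines Wasserstein convergence for smooth strongly log-concave targets. They computed it exactly in one dimension, and approximated it in higher dimensions, up to an unspecified constant, by a linear program on a geometric spanner.

Two gaps have separated this proposal from an ideal quality measure. The first is statistical. In dimension $d\ge2$, the sharpest comparison we know of for the classical discrepancy $\mathcal S$ is $W_1\lesssim\mathcal S\max(1,\log(1/\mathcal S))$ and $\mathcal S\lesssim W_2$ [2]. It loses a logarithm on one side and changes the metric on the other. The second is computational. No near-linear algorithm was known for the multivariate spanner program. Kernel Stein discrepancies [3, 4, 5] avoid the program but take quadratic time, and their faster relatives [6, 7] come with no two-sided linear Wasserstein guarantee.

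We close both gaps. Our main conclusion (Corollary 7) is that, for a large class of unnormalized targets in any fixed dimension, **the Wasserstein error of an $n$-point sample can be computed up to a constant factor, in near-linear time, from the $n$ scores at the sample points.** Section 2 states our criteria. Section 3 constructs a Stein discrepancy equivalent to $W_1$. Section 4 gives near-linear algorithms for that discrepancy and for the classical and graph discrepancies of [1], followed by a one-pass estimator. Section 5 reviews related work, and the appendices contain the proofs.

**Notation** For a vector, matrix, or tensor, $|\cdot|$ is the largest absolute entry, and $\langle x\rangle\triangleq1+|x|$. The letter $K$ denotes a quantity bounded by an absolute polynomial in $d$. The letters $c,C$ denote positive constants depending only on $d$, and also on the target whenever it is assumed regular (Section 3). All three may change from line to line. Running times count exact arithmetic operations, comparisons, and the integer parts needed to locate a point in a grid.

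## 2 Quality Measures for Samples

Let $P$ have a positive, continuously differentiable density $p$ on $\mathbb R^d$, with score $b\triangleq\nabla\log p$. A *sample* is a probability measure $Q=\sum_{i=1}^nq_i\delta_{x_i}$ of arbitrary origin. Our algorithms see only the triples $(x_i,q_i,b(x_i))$. Their cost will depend logarithmically on
$$B\triangleq1+\sum_iq_i\|b(x_i)\|_1 .$$

Let $W_1(Q,P)$ be the supremum of $|\mathbb E_Qh-\mathbb E_Ph|$ over functions $h$ that are 1-Lipschitz in the Euclidean norm. The desiderata of [1] ask a quality measure to detect convergence, to detect non-convergence, and to be computable. We seek quantitative forms of all three. The measure should be

1. at most $C\,W_1(Q,P)$,
2. at least $c\,W_1(Q,P)$, and
3. computable in time linear in $n$ up to logarithmic factors.

## 3 Stein's Method

Following [1], define the Langevin Stein operator, its sample average, and the Stein discrepancy of a symmetric set $\mathcal H$ of vector fields by
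$$\mathcal Tg\triangleq\langle b,g\rangle+\operatorname{div}g,\qquad\lambda(g)\triangleq\sum_iq_i\,\mathcal Tg(x_i),\qquad\mathcal S(Q,\mathcal H)\triangleq\sup_{g\in\mathcal H}\lambda(g).$$
Our Stein sets consist of fields $g:\mathbb R^d\to\mathbb R^d$ with Lipschitz gradient, and bounds on $\nabla^2g$ hold almost everywhere. The *classical Stein set* $\mathcal G_{\|\cdot\|}$ of a norm bounds $g$, $\nabla g$, and $\nabla^2g$ by 1 as multilinear forms on the unit ball of that norm. For the $\ell_1$ norm recommended in [1], it is
$$\mathcal G\triangleq\{g:\ |g|\le1,\ |\nabla g|\le1,\ |\nabla^2g|\le1\}.$$

We call $P$ *regular* if $b$ is Lipschitz and $\langle b(x),x\rangle\le-a\|x\|_2^2+a'$ for some $a,a'>0$. Examples include strongly log-concave targets with Lipschitz score, finite Gaussian mixtures with a common covariance, and logistic regression posteriors under Gaussian priors.

### 3.1 Identifying a Stein Set

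The classical set is mismatched with $W_1$ in two ways. It is too small locally, because the usual solution of $\mathcal Tg=h-\mathbb E_Ph$ can have unbounded second derivatives when $h$ is only Lipschitz and $d\ge2$ [8]. It is too large in the tails, where $\langle b,g\rangle$ need not be Lipschitz.

However, second derivatives enter the Lipschitz constant of $\mathcal Tg$ only through $\nabla\operatorname{div}g$. We therefore keep that combination bounded, let the other second derivatives grow slowly with $n$, and make $\nabla g$ decay. With $M_n\triangleq1+\log n$, define the *Wasserstein Stein set*
$$\mathcal G^W_n\triangleq\Big\{g:\ |g|\le1,\quad|\nabla g(x)|\le\frac1{\min(\langle x\rangle,M_n)},\quad|\nabla\operatorname{div}g|\le1,\quad|\nabla^2g|\le M_n\Big\}.$$
It has no tuning parameter and does not depend on $P$.

### 3.2 Lower Bounding the Stein Discrepancy

We need solutions of the Stein equation whose gradients decay. We obtain them by allowing fields that are not themselves gradients. Put $\omega(t)\triangleq t\log(e/t)$.

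**Theorem 1 (Decaying Stein Factors).** *If $P$ is regular and $h$ is 1-Lipschitz, then $\mathcal Tg=h-\mathbb E_Ph$ has a $C^1$ solution with*
$$|g(x)|\le C,\qquad|\nabla g(x)|\le C/\langle x\rangle,\qquad|\nabla g(x)-\nabla g(y)|\le C\,\omega(|x-y|)\ \text{ for }|x-y|\le1.\tag{1}$$

An $n$-point sample cannot resolve scales far below $1/n$. Smoothing the solution at such a scale places it in a constant multiple of $\mathcal G^W_n$, which gives Desideratum 2.

**Theorem 2 (Stein Discrepancy Lower Bound).** *If $P$ is regular and $Q$ has at most $n$ points, then $\mathcal S(Q,\mathcal G^W_n)\ge c\,W_1(Q,P)$.*

### 3.3 Upper Bounding the Stein Discrepancy

Desideratum 1 holds in the same metric.

**Proposition 3 (Stein Discrepancy Upper Bound).** *If $P$ is regular and $Q$ has at most $n$ points, then $\mathcal S(Q,\mathcal G^W_n)\le C\,W_1(Q,P)$.*

### 3.4 Comparison with Kernel Discrepancies

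Every kernel Stein discrepancy, and every maximum mean discrepancy to $P$, has the form $\|\mathbb E_Q\Phi\|$ for a map $\Phi$ from $\mathbb R^d$ into a Hilbert space. Such a measure must lose a power of $n$, even if its kernel is chosen with knowledge of $P$ and $n$.

**Proposition 4 (Distortion of Kernel Discrepancies).** *Let $P$ be regular and $a_1>0$. If $a_1W_1(Q,P)\le\|\mathbb E_Q\Phi\|\le a_2W_1(Q,P)$ for every $Q$ with at most $n$ points, then $a_2/a_1\ge c\,n^{1/(2d+2)}$.*

## 4 Computing Stein Discrepancies

The spanner construction of [1] rests on Whitney extension, which does not preserve separate bounds on $\nabla\operatorname{div}g$ and $\nabla^2g$. We need a method that respects arbitrary pointwise constraints. In this section the target is arbitrary unless stated otherwise.

### 4.1 Local Stein Sets

Write $Jg\triangleq(g,\nabla g,\nabla^2g)$ for the jet of $g$. Let $\nu(x,J)=\max_{s\le m}|\langle a_s(x),J\rangle|$, where each coefficient array $a_s(x)$ can be evaluated in $C$ operations. Suppose that, for a known $\Lambda\ge1$,
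$$\Lambda^{-1}|J|\le\nu(x,J)\le\Lambda|J|,\qquad|\nu(x,J)-\nu(y,J)|\le\Lambda|x-y|\,|J|.\tag{2}$$
We call $\mathcal G_\nu\triangleq\{g:\nu(x,Jg(x))\le1\text{ a.e.}\}$ a *local Stein set*.

**Theorem 5 (Local Stein Discrepancies in Near-Linear Time).** *For every target, sample, local Stein set, and $\epsilon\in(0,\frac12]$, a deterministic algorithm returns $g\in\mathcal G_\nu$ with $\lambda(g)\ge(1-\epsilon)\,\mathcal S(Q,\mathcal G_\nu)$ in time*
$$C\,mn\,(\Lambda/\epsilon)^{O(d)}\log^6(2mBn).$$

The bound does not depend on the diameter of the sample or on the spacing of its points. The output includes the discriminating test function $\mathcal Tg$.

The set $\mathcal G$ is local with $\Lambda=1$. For any other fixed norm that we can evaluate, testing the three multilinear forms on an $\epsilon$-net of the unit sphere recovers at least a fraction $1-3\epsilon$ of their norms and uses $m=O(\epsilon^{-3d})$ constraints. This gives the following.

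**Corollary 6 (Classical Stein Discrepancy).** *For fixed $d$ and $\|\cdot\|$, the discrepancy $\mathcal S(Q,\mathcal G_{\|\cdot\|})$ can be computed to relative error $\epsilon$ in time $O(n\,\epsilon^{-O(d)}\log^6(2Bn))$.*

The set $\mathcal G_n^W$ is local with $m\le C$ and $\Lambda=dM_n$. Taking $\epsilon=\frac12$ in Theorem 5 and applying Theorem 2 and Proposition 3 yields all three desiderata.

**Corollary 7 (Wasserstein Error in Near-Linear Time).** *A deterministic algorithm that reads only $(x_i,q_i,b(x_i))_{i\le n}$ runs in time $n\,(2M_n)^{O(d)}\log^6(2Bn)$, up to a factor depending only on $d$, and returns a number $\widehat W$ with the following property. For each regular $P$ there are $c,C>0$, independent of $n$ and $Q$, such that*
$$c\,W_1(Q,P)\le\widehat W\le C\,W_1(Q,P).$$

In particular, among any finite list of samples, the one with the smallest $\widehat W$ has Wasserstein error within a fixed factor of the best.

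### 4.2 A Multiscale Dictionary

All of our algorithms use one change of variables, which encloses the Stein set in a cube that is only logarithmically too large.

For $\ell\ge0$ let $r_\ell=2^{-\ell}$. The *cells* of level $\ell$ are the cubes
$$I=z_I+[0,r_\ell)^d,\qquad z_I\in r_\ell\big(\mathbb Z^d+\tfrac s{d+1}\mathbf 1\big),\quad s\in\{0,\dots,d\}.$$
Fix a piecewise polynomial $C^3$ function $\beta:\mathbb R\to[0,1]$ equal to 0 on $(-\infty,\frac12]$ and to 1 on $[1,\infty)$. With $\tau=1/(2d+2)$ and $u=(x-z_I)/r_\ell$, set
$$w_I(x)=\prod_{j=1}^d\beta(u_j/\tau)\,\beta((1-u_j)/\tau),\qquad\varphi_I=w_I\Big/\sum_{\tilde I\text{ of level }\ell}w_{\tilde I}.$$
The *atoms* of level $\ell$ are the vector fields
$$\psi(x)=r_\ell^2\,\varphi_I(x)\,\varphi_{I'}(x)\,u^\alpha e_j .$$
Here $I$ has level $\ell$, $I'$ has level $\ell-1$ and meets $I$, $u^\alpha$ is a monomial of degree at most 2, and $e_j$ is a standard basis vector. At level 0 we take $I'=\mathbb R^d$ and $\varphi_{I'}=1$. Let $\Psi_\ell$ be the set of atoms of level $\ell$.

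**Lemma 8 (Dictionary Properties).**

*(a) The $\varphi_I$ of each level form a partition of unity. Each point lies in the support of at most $K$ atoms of $\Psi_\ell$, and these atoms and their jets can be computed in $K$ operations. If all $|y_\psi|\le1$, then*
$$\Big|\nabla^j\sum_{\psi\in\Psi_\ell}y_\psi\psi\Big|\le Kr_\ell^{2-j}\qquad(0\le j\le3).$$

*(b) Attach to each cell a vector polynomial $\pi_I$ of degree at most 2, and let $\pi_{\mathbb R^d}=0$. There are coefficients $y_\psi$ such that, for every $L$,*
$$F_L\triangleq\sum_{I\text{ of level }L}\varphi_I\pi_I=\sum_{\ell\le L}\sum_{\psi\in\Psi_\ell}y_\psi\psi .$$
*If $\psi\in\Psi_\ell$ is built from $(I,I')$, then for any $x\in I\cap I'$,*
$$|y_\psi|\le K\max_{j\le2}r_\ell^{j-2}\,|\nabla^j(\pi_I-\pi_{I'})(x)|.$$

Algorithm 1 uses fine atoms and fine constraints only near the sample. Distances are measured in $|\cdot|$, and $\delta(x)\triangleq\min_i|x-x_i|$.

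> **Algorithm 1** Local Stein Discrepancy
>
> **input:** $(x_i,q_i,b(x_i))_{i\le n}$, $\nu$, $\Lambda$, $\epsilon$
>
> 1. Let $\eta$ be the largest power of 2 below $c\epsilon/\Lambda^2$, and let $L$ be the first level with $r_L\le c\epsilon/(\Lambda Bn)^2$. Set $H=\eta^{-3}$ and $L'=L+2\log_2(1/\eta)$.
> 2. $\mathcal A\leftarrow$ the atoms of levels $\ell\le L'$ whose cell $I$ is within distance $Hr_\ell$ of the sample.
> 3. $\mathcal N\leftarrow\bigcup_{\ell\le L'}\{z\in\eta r_\ell\mathbb Z^d:\delta(z)\le4Hr_\ell\}$.
> 4. For $g_y=\sum_{\psi\in\mathcal A}y_\psi\psi$, use multiplicative weights (Lemma 13) to maximize $\lambda(g_y)$ subject to $|y|\le C\Lambda$ and $\nu(z,Jg_y(z))\le1$ for all $z\in\mathcal N$.
>
> **return** $g_y/(1+4\epsilon)$

### 4.3 Graph Stein Discrepancies

For a graph $G$ on the distinct sample points with edge set $E$, the *graph Stein set* $\mathcal G_G$ of [1] requires $|g|,|\nabla g|\le1$ at the vertices and, along both orientations of each edge,
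$$|g(x)-g(y)|,\ |\nabla g(x)-\nabla g(y)|\le\|x-y\|_1,\qquad|g(x)-g(y)-\nabla g(y)(x-y)|\le\tfrac12\|x-y\|_1^2 .$$
The graph is a *$t$-spanner* if its shortest paths stretch $\ell_1$ distances by a factor of at most $t$. For this program, the exponential dependence on $d$ disappears. Let $\Delta\triangleq\min(1,\min_{i\ne j}|x_i-x_j|)$.

**Theorem 9 (Graph Stein Discrepancies in Near-Linear Time).** *Given a $t$-spanner $G$, a deterministic algorithm returns $g\in\mathcal G_G$ with $\lambda(g)\ge(1-\epsilon)\,\mathcal S(Q,\mathcal G_G)$ in time $K\,t^4(n+\#E)\,\epsilon^{-2}\log^5(2n/\Delta)$.*

### 4.4 Closed Forms and One-Pass Estimates

Optimizing over the cube alone gives a Stein discrepancy in closed form:
$$\mathcal D_L(Q)\triangleq\sum_{\ell\le L}\sum_{\psi\in\Psi_\ell}|\lambda(\psi)|.$$
By Lemma 8(a) and sorting, it can be evaluated in time $Kn(L+1)\log(2n)$.

**Theorem 10 (Closed-Form Stein Discrepancy).** *Let $\mathcal S=\mathcal S(Q,\mathcal G)$. There is an absolute constant $C_0$ such that, for $L\ge C_0\log(2dBn)$,*
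$$\mathcal S/K\le\mathcal D_L(Q)\le K\mathcal S\log(2+B/\mathcal S)\le K\mathcal S\log(2Bn).$$
*If $P$ is regular, then also $c\,M_n^{-1}W_1(Q,P)\le\mathcal D_L(Q)\le C\,M_n^2\,W_1(Q,P)$.*

This discrepancy can be read from running averages. Let the $\xi_\psi$ be independent standard Cauchy variables, and put $h=\sum_{\ell\le L}\sum_{\psi\in\Psi_\ell}\xi_\psi\mathcal T\psi$. Then $\mathbb E_Qh$ is Cauchy with scale exactly $\mathcal D_L(Q)$. Thus the sample mean of a single random test function measures Wasserstein error up to logarithms, with constant probability. Standard sketches remove the need to store the $\xi_\psi$.

**Theorem 11 (One-Pass Estimation).** *Fix a stream $(x_i,b(x_i))_{i\le N}$ with entries bounded in magnitude by $R\ge1$, and let $Q_n$ be the empirical measure of its first $n$ points. Given $N$ and $R$, a randomized algorithm spends $K\log^{O(1)}(2NR)$ operations per point and retains $K\log^{O(1)}(2NR)$ bits between points. With probability at least $0.99$, its outputs $\widehat{\mathcal S}_n$ satisfy*
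$$\mathcal S(Q_n,\mathcal G)/K\le\widehat{\mathcal S}_n\le K\,\mathcal S(Q_n,\mathcal G)\log(2nR)\qquad\text{for all }n\le N.$$

## 5 Discussion of Related Work

The Stein operator, the classical and graph Stein sets, and the use of spanners are taken from [1]. The Wasserstein comparison of [2] uses diffusion couplings and covers other Stein operators, but its near-linear form needs more derivatives of the score. Our comparison changes the Stein set. Its proof uses Bogovskiĭ's integral formula for the divergence equation [9] in place of the generator method. Proposition 3 adapts the coupling argument of [1]. Proposition 4 uses the parallelogram argument familiar from Enflo's work on embeddings [10].

The closest fast Stein discrepancy is that of Huggins and Mackey [6]. They estimate an $L^r$ norm of Stein features by importance sampling in time $O(n^{1+\gamma})$ and show that the underlying measure determines weak convergence. Our $\mathcal D_L$ is a multiscale $L^1$ feature discrepancy in their sense. Using every scale is what makes it comparable with the classical discrepancy.

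The design of our solver follows generalized preconditioning [11] and its use for transport between two finite point sets [12, 13]. Those algorithms work with Lipschitz potentials and network flows, whereas Stein programs constrain second derivatives and involve derivatives in the objective. Multiscale $\ell_1$ approximations of transport distances appear in [14, 15, 16], and their combination with stable sketches [17] appears in [18]. The $d+1$ shifted grids are due to Chan [19]. Fefferman [20] computes nearly optimal smooth extensions of *prescribed* jets, and our smoothing step is related to his gentle partitions of unity. In a Stein program the jets are the unknowns.

Our results have several limits. They concern Stein sets on all of $\mathbb R^d$. The cost in Theorem 5 grows at least exponentially with $d$, and the constants in Corollary 7 depend on the target and can be large when its modes are well separated. We report no experiments.

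## A Proof of Theorem 1: Decaying Stein Factors

Throughout the appendices, $\kappa$ is a smooth radial probability density supported in the Euclidean unit ball, and $\kappa_s=s^{-d}\kappa(\cdot/s)$.

Regularity gives $|b|\le C\langle x\rangle$ and, by integration along rays, $p\le Ce^{-c|x|^2}$. Integration by parts then gives $\mathbb E_P\mathcal Tg=0$ whenever $g$ and $\nabla g$ are bounded and continuous. Since $b$ is only Lipschitz, second derivative bounds involving $p$ are read as local Lipschitz bounds on gradients.

**Step 1: smooth right-hand sides.** Let $f\in C^2$ satisfy $\mathbb E_Pf=0$, $|f|\le\langle x\rangle$, $|\nabla f|\le1$, and $|\nabla^2f|\le\langle x\rangle$. Define
$$U_z(x)=-(x-z)\int_1^\infty(pf)(z+t(x-z))\,t^{d-1}dt,\qquad\mathcal Rf=\frac1p\int\kappa(z)\,U_z\,dz .$$
In polar coordinates about $z$,
$$U_z(z+r\theta)=-\theta\,r^{1-d}\int_r^\infty(pf)(z+s\theta)\,s^{d-1}ds .$$
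For $\phi\in C_c^\infty$, Fubini's theorem gives $\int\langle U_z,\nabla\phi\rangle=-\int pf\,(\phi-\phi(z))=-\int pf\phi$. Hence $\operatorname{div}(p\mathcal Rf)=pf$, that is, $\mathcal T\mathcal Rf=f$. We claim that
$$|\mathcal Rf|\le C,\qquad|\nabla\mathcal Rf|\le C/\langle x\rangle,\qquad|\nabla^2\mathcal Rf|\le C.\tag{3}$$

First let $R=\|x\|_2$ exceed a large constant $R_0$. For $\|z\|_2\le1$ and $t\ge1$, put
$$y=z+t(x-z),\qquad\sigma=(t-1)R^2,\qquad\varrho=p(y)/p(x).$$
Then $\|y\|_2$ is comparable to $tR$, and $\partial_t\log p(y)=\langle b(y),y-z\rangle/t\le-cR^2$. Thus $\varrho\le e^{-c\sigma}$. Differentiating in $x$ with $z$ and $t$ fixed gives
$$|\nabla\log\varrho|=|t\,b(y)-b(x)|\le Ct\sigma/R,\qquad|\nabla^2\log\varrho|\le Ct^2 .$$
The function $x\mapsto f(y)$ and its first two derivatives are bounded by $CtR$, $Ct$, and $Ct^3R$. Since $t\le1+\sigma$, the integrand $(x-z)f(y)\varrho\,t^{d-1}$ and its first two derivatives are therefore bounded by $C(1+\sigma)^{d+4}e^{-c\sigma}$ times $R^2$, $R$, and $R^2$, respectively. Integrating with $dt=d\sigma/R^2$ proves (3) in this region.

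For $\|x\|_2\le2R_0$, substitute $u=x-z$ and $s=t-1$:
$$(p\mathcal Rf)(x)=-\int\kappa(x-u)\,u\int_0^\infty(pf)(x+su)(1+s)^{d-1}ds\,du .$$
Derivatives in $x$ now produce no factors of $s$. The function $pf$ and its first two derivatives are bounded by $Ce^{-c|\cdot|^2}$. So the $u$-integrand and its first two $x$-derivatives are bounded by $C|u|^{1-d}$ and vanish outside a bounded set of $u$. This bound is integrable, and $1/p$ has a locally Lipschitz gradient, which completes the proof of (3).

**Step 2: removing the rough part.** Let $h$ be 1-Lipschitz with $\mathbb E_Ph=0$, so that $|h|\le C\langle x\rangle$. Put $\vec\kappa_s(x)=(x/s)\kappa_s(x)$. Then $\partial_s\kappa_s=-\operatorname{div}\vec\kappa_s$. Since $\vec\kappa_s$ has integral zero, $|\nabla^j(\vec\kappa_s*h)|\le Cs^{1-j}$ for $j=0,1,2$. For $\rho\le1$, the field $v_\rho=\int_0^\rho\vec\kappa_s*h\,ds$ therefore satisfies
$$\operatorname{div}v_\rho=h-\kappa_\rho*h,\qquad|v_\rho|\le C\rho^2,\qquad|\nabla v_\rho|\le C\rho,$$
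and, for $|x-y|\le1$,
$$|\nabla v_\rho(x)-\nabla v_\rho(y)|\le C\int_0^1\min(1,|x-y|/s)\,ds=C\,\omega(|x-y|).$$

Take a smooth partition of unity $(\zeta_k)_{k\ge0}$ with $|\nabla^j\zeta_k|\le C2^{-jk}$ and with $\langle x\rangle$ comparable to $2^k$ on the support of $\zeta_k$. For $\gamma\in(0,1)$, let $\rho_k=\gamma2^{-k}$ and
$$v=\sum_k\zeta_kv_{\rho_k},\qquad f=\sum_k\zeta_k\,(\kappa_{\rho_k}*h).$$
Then $v$ satisfies (1), and moreover $|v|\le C\gamma$ and $|\nabla v|\le C\gamma/\langle x\rangle$. We have
$$\mathcal Tv=h-f+\mathcal E,\qquad\mathcal E=\sum_k\langle\nabla\zeta_k,v_{\rho_k}\rangle+\langle b,v\rangle .$$
These bounds make $\mathcal E$ Lipschitz with constant $C\gamma$, where $C$ does not depend on $\gamma$. Fix $\gamma$ so that $C\gamma\le\frac12$.

With this choice, $|f|\le C\langle x\rangle$, $|\nabla f|\le C$, and $|\nabla^2f|\le C\langle x\rangle$. By Step 1, the field $g=v+\mathcal R(f-\mathbb E_Pf)$ satisfies (1). The residual $h-\mathcal Tg=\mathbb E_Pf-\mathcal E$ is $\frac12$-Lipschitz, and it has mean zero because $h$ and $\mathcal Tg$ do.

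**Step 3: iteration.** Apply Step 2 to the residual and repeat. The $j$-th field satisfies (1) with constant $C2^{-j}$, and the $j$-th residual is bounded by $C2^{-j}\langle x\rangle$. The sum of the fields is the required solution. ∎

## B Proof of Theorem 2 and Proposition 3: Stein Discrepancy Bounds

Write $W=W_1(Q,P)$. Since $p$ is bounded, balls of radius $cn^{-1/d}$ around the sample points carry at most half the mass of $P$. Testing with the distance to the sample gives
$$W\ge cn^{-1/d}\ge c/n.\tag{4}$$

**Lower bound.** Let $h$ be 1-Lipschitz with $\mathbb E_Ph=0$, and take $g$ from Theorem 1. By (1), $\operatorname{div}g=h-\langle b,g\rangle$ is $C$-Lipschitz. For $\rho\le1$, the field $\tilde g=\kappa_\rho*g$ thus satisfies
$$|\tilde g|\le C,\quad|\nabla\tilde g|\le C/\langle x\rangle,\quad|\nabla\operatorname{div}\tilde g|\le C,\quad|\nabla^2\tilde g|\le C\omega(\rho)/\rho=C\log(e/\rho).$$
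Also
$$|\mathcal T\tilde g-h|\le C\omega(\rho)+C|b|\rho/\langle x\rangle\le C\sqrt\rho .$$
By (4), we can choose $\rho=c/n^2$ so that this error is at most $W/2$. Then $\tilde g\in C\mathcal G_n^W$, so $\mathbb E_Qh\le C\mathcal S(Q,\mathcal G_n^W)+W/2$. Taking the supremum over $h$ proves Theorem 2.

**Upper bound.** Let $g\in\mathcal G_n^W$ and $\langle z\rangle\le M_n$. Then $|g(x)-g(z)|\le C|x-z|/\langle z\rangle$ for every $x$. This follows from the gradient bound if $|x-z|\le\langle z\rangle/2$, and from $|g|\le1$ otherwise. For arbitrary $x$ and $z$, therefore,
$$\begin{aligned}\mathcal Tg(x)-\mathcal Tg(z)&=\operatorname{div}g(x)-\operatorname{div}g(z)+\langle b(x)-b(z),g(x)\rangle+\langle b(z),g(x)-g(z)\rangle\\&\le C|x-z|+C\langle z\rangle\,\mathbb I[\langle z\rangle>M_n].\end{aligned}$$
Integrating against an optimal coupling of $Q$ and $P$ gives $\lambda(g)\le CW+Ce^{-cM_n^2}$. The last term is at most $C/n$, which is at most $CW$ by (4). ∎

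## C Proof of Proposition 4: Distortion of Kernel Discrepancies

Since $a_2\ge a_1$, we may assume that $n$ is large. A distribution with a finite moment of order greater than 1 has an approximation $Q_0$ on at most $n$ points with $W_1(Q_0,P)\le Cn^{-1/d}$ [21, Theorem 6.2].

Put $s=C_1n^{-1/(d(d+1))}$. In $[0,1]^d$, choose $k$ pairs of cubes $(A_j,A_j')$ of side $s$, with $k$ comparable to $s^{-d}$. Arrange that all $2k$ cubes are at least $s$ apart and that each pair has diameter at most $Cs$. If $C_1$ is large, testing with the distance to the complement of a cube shows that $Q_0$ gives each cube mass at least $c_1s^d$. Let
$$\mu_j=c_1s^d\big(Q_0(\cdot\mid A_j)-Q_0(\cdot\mid A_j')\big).$$

Both $Q_0$ and $Q_0+\mu_j$ are samples within distance $Cs^{d+1}$ of $P$, so $\|\int\Phi\,d\mu_j\|\le Ca_2s^{d+1}$. Averaging squared norms over random signs, we find $\varsigma_j=\pm1$ for which the sample $Q=Q_0+\sum_j\varsigma_j\mu_j$ has
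$$\|\mathbb E_Q\Phi\|\le Ca_2\sqrt k\,s^{d+1}.$$
There is a 1-Lipschitz function equal to $\varsigma_js/2$ on $A_j$ and to $-\varsigma_js/2$ on $A_j'$ for every $j$. Hence $W_1(Q,P)\ge c_1ks^{d+1}-Cs^{d+1}\ge cks^{d+1}$. It follows that $a_2/a_1\ge c\sqrt k\ge cn^{1/(2d+2)}$. ∎

## D Proof of Lemma 8 and Two Auxiliary Lemmas

**Proof of Lemma 8.** (a) A point $x$ lies in exactly $d+1$ cells of each level. For each coordinate $j$, at most one shift $s$ places $x_j/r_\ell-s/(d+1)$ at distance less than $\tau$ from $\mathbb Z$. Some shift avoids all $d$ of these events, and its cell has $w_I(x)=1$. So the denominator of $\varphi_I$ is at least 1 and has at most $d+1$ nonzero terms. The product and quotient rules give $|\nabla^j\varphi_I|\le Kr_\ell^{-j}$ for $j\le3$.

The closed support of an atom lies in $I\cap I'$. At most $(d+1)^2d\binom{d+2}2$ atoms of one level have $x\in I\cap I'$, and each satisfies $|\nabla^j\psi|\le Kr_\ell^{2-j}$. The claims follow.

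(b) Put $F_{-1}=0$. The partition of unity property gives
$$F_\ell-F_{\ell-1}=\sum_{I,I'}\varphi_I\varphi_{I'}(\pi_I-\pi_{I'}).$$
Expand $r_\ell^{-2}(\pi_I-\pi_{I'})$ in the monomials $u^\alpha e_j$. Taylor's formula about $x$ bounds the coefficients, since $|x-z_I|\le r_\ell$. ∎

The next lemma converts additive errors into relative errors.

**Lemma 12 (Minimum Discrepancy).** *For every target and every sample with at most $n$ points, $\mathcal S(Q,\mathcal G)\ge1/(16Bn^2)$.*

**Proof.** Let $r=1/(2B)$. The first coordinates of the sample points, taken modulo $r$, miss some open arc of length $r/n$. Let $\phi$ be the $r$-periodic tent function of height $2n$ on that arc. It has mean 1, so $f(t)=\int_0^t(1-\phi)$ is periodic, with
$$|f|\le r,\qquad|f'|\le2n,\qquad|f''|\le4n^2/r .$$
The field $g(x)=\frac r{4n^2}f(\langle x,e_1\rangle)e_1$ belongs to $\mathcal G$. Since $f'=1$ at every sample point, $\lambda(g)\ge\frac r{4n^2}(1-rB)=1/(16Bn^2)$. ∎

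We also use the following standard form of multiplicative weights [22].

**Lemma 13 (Programs of Bounded Width).** *Let a matrix $A$ have at most $Z\ge2$ rows, columns, and nonzero entries. Suppose that $|Ay|\le\rho$ whenever $|y|\le1$, where $\rho\ge1$. Let $\mathrm{OPT}=\max\{\langle v,y\rangle:|y|\le1,\ |Ay|\le1\}$ and $\epsilon\in(0,1]$. In time $O(Z\rho^2\epsilon^{-2}\log^2Z)$, one can find $y$ with $|y|\le1$, $|Ay|\le1+\epsilon$, and $\langle v,y\rangle\ge\mathrm{OPT}$.*

**Proof.** Append the rows of $-A$ to $A$, and give each row the weight $w_s=1$. Put $\theta=\epsilon/(2\rho)$ and $T=\lceil4\rho^2\epsilon^{-2}\log(2Z)\rceil$.

In each of $T$ rounds, maximize $\langle v,y\rangle$ over the cube subject to the single constraint $\sum_sw_s(Ay)_s\le\sum_sw_s$. This is a fractional knapsack problem, which is solved by sorting, and its value is at least OPT. Then multiply each $w_s$ by $1+\theta(Ay)_s/\rho$. Return the average $\bar y$ of the $T$ solutions.

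The final total weight is at most $2Ze^{\theta T/\rho}$. Since $1+u\ge e^{u-u^2}$ for $|u|\le\frac12$, the final weight of row $s$ is at least $\exp(\theta T(A\bar y)_s/\rho-\theta^2T)$. Comparing the two bounds gives
$$(A\bar y)_s\le1+\theta\rho+\frac{\rho\log(2Z)}{\theta T}\le1+\epsilon.\qquad∎$$

## E Proof of Theorem 5: Local Stein Discrepancies in Near-Linear Time

We analyze Algorithm 1, taking the constant $c$ in its first line sufficiently small. Write $\mathcal S=\mathcal S(Q,\mathcal G_\nu)$, and set
$$R_k=r_k/\eta,\qquad\delta_+=\max(\delta,R_L).$$
Note that $Hr_{L'}=R_L$ and that $\delta_+$ is 1-Lipschitz. Fix $g\in\mathcal G_\nu$. By (2), $|Jg|\le\Lambda$ almost everywhere.

**Step 1: smoothing away from the sample.** For $0\le k\le L$, let $\chi_k=\kappa_{R_k/2}*\mathbb I[\delta\le3R_k/2]$. This function equals 1 where $\delta\le R_k$, vanishes where $\delta\ge2R_k$, and satisfies $|\nabla^j\chi_k|\le CR_k^{-j}$.

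Put $\chi_{L+1}=0$ and $\theta_k=\chi_k-\chi_{k+1}$. Then $\theta_k\ge0$ and $\sum_k\theta_k=\chi_0\le1$. On the support of $\theta_k$ we have $R_k/2\le\delta_+\le2R_k$, so at most three supports contain any point. Define
$$g_k=\kappa_{\eta r_k}*g,\qquad\tilde g=\sum_{k=0}^L\theta_kg_k\in C_c^\infty .$$
Since $\kappa$ is even,
$$|\nabla^j(g_k-g)|\le C\Lambda(\eta r_k)^{2-j}\quad(j\le2),\qquad|\nabla^3g_k|\le C\Lambda/(\eta r_k).$$
Convexity of $\nu(x,\cdot)$ and (2) give $\nu(x,Jg_k(x))\le1+\Lambda^2\eta$.

In the Leibniz expansion of a derivative of $\tilde g$ of order at most 3, the terms that differentiate the cutoffs have the form
$$\sum_k\nabla^i\theta_k\otimes\nabla^jg_k=\nabla^i\chi_0\otimes\nabla^jg+\sum_k\nabla^i\theta_k\otimes\nabla^j(g_k-g),\qquad i\ge1,\ i+j\le3.$$
The first term on the right is at most $C\Lambda\eta$. The $k$-th summand is at most $C\Lambda R_k^{-i}(\eta r_k)^{2-j}\le C\Lambda\eta\,r_k^{2-i-j}$. Consequently
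$$\nu(x,J\tilde g(x))\le1+C\Lambda^2\eta,\qquad|J\tilde g|\le C\Lambda,\qquad|\nabla^3\tilde g|\le\frac{C\Lambda}{\eta^2\delta_+}.\tag{5}$$
Near the sample points $\tilde g=g_L$, so $|\lambda(\tilde g)-\lambda(g)|\le C\Lambda Br_L$.

**Step 2: truncating the expansion.** Apply Lemma 8(b) with $\pi_I$ the quadratic Taylor polynomial of $\tilde g$ at $z_I$. On a cell $I$ of level $\ell$,
$$|\nabla^j(\pi_I-\tilde g)|\le Cr_\ell^{2-j}\min\big(\Lambda,\ r_\ell\sup_I|\nabla^3\tilde g|\big)\qquad(j\le2).\tag{6}$$
Hence all coefficients satisfy $|y_\psi|\le C\Lambda$, which fixes the constant in line 4 of the algorithm. Also $F_\ell-\tilde g=\sum_I\varphi_I(\pi_I-\tilde g)$ tends to zero in $C^2$. So $\tilde g-g_y$ is the sum of the terms $y_\psi\psi$ with $\psi\notin\mathcal A$.

An omitted atom of level 0 has coefficient zero, because its cell is at distance greater than $H\ge2R_0$ from the sample. An omitted atom of level $\ell\ge1$ has $\delta_+\ge Hr_\ell$ on $I$, either because $I$ is far from the sample or because $\ell>L'$. Then $\delta_+$ varies by at most a constant factor on $I\cup I'$. By (5) and (6),
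$$|y_\psi|\le\frac{C\Lambda r_\ell}{\eta^2\delta_+(x)}\qquad\text{for }x\in I\cap I'.$$
Summing over levels with Lemma 8(a) gives
$$|J(\tilde g-g_y)(x)|\le\sum_{\ell:\ r_\ell\le\delta_+(x)/H}\frac{C\Lambda r_\ell}{\eta^2\delta_+(x)}\le\frac{C\Lambda}{\eta^2H}=C\Lambda\eta .$$
At a sample point, only levels above $L'$ are omitted, so the errors in value and gradient there are at most $C\Lambda r_L$.

Since $\mathcal G/\Lambda\subseteq\mathcal G_\nu$, Lemma 12 gives $\mathcal S\ge1/(16\Lambda Bn^2)$. Our choices of $\eta$ and $L$ therefore ensure that $\nu(x,Jg_y(x))\le1+\epsilon$ everywhere and that $\lambda(g_y)\ge\lambda(g)-\epsilon\mathcal S$. Thus $y/(1+\epsilon)$ is feasible in line 4. As $g$ was arbitrary, the optimum of that program satisfies
$$\mathrm{OPT}\ge\frac{1-\epsilon}{1+\epsilon}\,\mathcal S.\tag{7}$$

**Step 3: the net enforces the constraints everywhere.** Now let $y$ be any coefficient vector on $\mathcal A$ with $|y|\le C\Lambda$. If the support of a level-$\ell$ atom of $\mathcal A$ contains $x$, then $\delta_+(x)\le(H+1)r_\ell$. So $g_y$ vanishes where $\delta_+>2H$, and Lemma 8(a) gives
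$$|\nabla Jg_y(x)|\le\sum_{\ell:\ r_\ell\ge\delta_+(x)/(H+1)}\frac{C\Lambda}{r_\ell}\le\frac{C\Lambda H}{\delta_+(x)} .$$

Given $x$ with $\delta_+(x)\le2H$, let $\ell\le L'$ be the largest level with $\delta_+(x)\le2Hr_\ell$. Then $\delta_+(x)\ge Hr_\ell$. The point $z\in\eta r_\ell\mathbb Z^d$ nearest to $x$ belongs to $\mathcal N$, and $\delta_+\ge Hr_\ell/2$ on the segment from $x$ to $z$. Hence $|Jg_y(x)-Jg_y(z)|\le C\Lambda\eta$. By (2),
$$\nu(x,Jg_y(x))\le(1+\Lambda^2\eta)\,\nu(z,Jg_y(z))+C\Lambda^2\eta .$$
If the constraints hold on $\mathcal N$ with bound $1+\epsilon$, they therefore hold everywhere with bound $1+4\epsilon$.

**Step 4: solving the program.** Each sample point and level contribute at most $CH^d$ atoms and $C(H/\eta)^d$ net points. Each constraint involves at most $CL'$ atoms. After rescaling $y$ to the unit cube, Lemma 8(a) and (2) show that Lemma 13 applies with
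$$Z=C\,mn\,L'^2\eta^{-4d},\qquad\rho=C\Lambda^2L'.$$
The program is assembled in time $CZ\log Z$ by sorting the labels of the atoms. Since $L'\le C\log(Bn\Lambda/\epsilon)$, the total time is as stated.

By Step 3, the returned field lies in $\mathcal G_\nu$. By (7), its value is at least $\frac{1-\epsilon}{(1+\epsilon)(1+4\epsilon)}\mathcal S\ge(1-6\epsilon)\mathcal S$. Running the algorithm with $\epsilon/6$ proves the theorem. ∎

## F Proof of Theorem 9: Graph Stein Discrepancies in Near-Linear Time

Let $L=\lceil\log_2(1/\Delta)\rceil$, so that each cell of level $L$ contains at most one sample point. Retain the atoms of level at most $L$ for which $I\cap I'$ contains a sample point. There are at most $Kn(L+1)$ of them.

Fix $g\in\mathcal G_G$. Summing the constraints along spanner paths, as in the proof of [1, Proposition 6], shows that all sample points $x,x'$ satisfy
$$|\nabla g(x)-\nabla g(x')|\le t\|x-x'\|_1,\qquad|g(x)-g(x')-\nabla g(x')(x-x')|\le t^2\|x-x'\|_1^2 .$$
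For a cell containing sample points, let $\pi_I$ be the affine Taylor polynomial of $g$ at one of them. For other cells let $\pi_I=0$. Applying Lemma 8(b) at a sample point of $I\cap I'$ bounds each retained coefficient by $Kt^2$.

The other atoms vanish near the sample, and near each $x_i$ the field $F_L$ equals the affine Taylor polynomial of $g$ at $x_i$. So some combination of retained atoms with coefficients at most $Kt^2$ matches $g$ and $\nabla g$ on the sample. Restricting the graph program to such combinations therefore leaves its optimum unchanged.

By Lemma 8(a), every such combination lies in $Kt^2(L+1)\,\mathcal G$, and $\mathcal G\subseteq\mathcal G_G$. Lemma 13 thus applies with $\rho=Kt^2(L+1)$ and $Z=K(n+\#E)(L+1)$. Dividing its output by $1+\epsilon$ completes the proof. ∎

## G Proof of Theorem 10: Closed-Form Stein Discrepancy

For $g\in\mathcal G$, apply Lemma 8(b) to the affine Taylor polynomials of $g$ at the points $z_I$. On $I$ we have $|\nabla^j(\pi_I-g)|\le Kr_\ell^{2-j}$ for $j=0,1$. Hence all $|y_\psi|\le K$, and both $F_L-g$ and its gradient are bounded by $Kr_L$. This gives
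$$\mathcal S\le K\mathcal D_L(Q)+KBr_L .$$
By Lemma 12, the last term is at most $\mathcal S/2$ when $C_0$ is large enough.

Conversely, the contribution of level $\ell$ to $\mathcal D_L(Q)$ is $\lambda(f_\ell)$, where $f_\ell=\sum_{\psi\in\Psi_\ell}\operatorname{sign}(\lambda(\psi))\,\psi$. Lemma 8(a) gives $f_\ell\in K\mathcal G$ and $|f_\ell|,|\nabla f_\ell|\le Kr_\ell$. Therefore
$$\mathcal D_L(Q)\le K\sum_{\ell\ge0}\min(\mathcal S,B2^{-\ell})\le K\mathcal S\log(2+B/\mathcal S).$$
Lemma 12 bounds this by $K\mathcal S\log(2Bn)$.

Finally, let $P$ be regular and $W=W_1(Q,P)$. Since $\mathcal G/(dM_n)\subseteq\mathcal G_n^W\subseteq M_n\mathcal G$, Theorem 2 and Proposition 3 give $cW/M_n\le\mathcal S\le CM_nW$. The Lipschitz property of $b$ and (4) give $B\le C(1+W)\le CnW$. Thus $\log(2+B/\mathcal S)\le CM_n$, and the Wasserstein bounds follow. ∎

## H Proof of Theorem 11: One-Pass Estimation

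We use the following result of Kane, Nelson, and Woodruff [23, Theorem 2.1]. Suppose that a vector with $U$ coordinates starts at zero and receives at most $V$ integer updates of magnitude at most $V$. A one-pass algorithm estimates its $\ell_1$ norm to relative error $\frac14$ with probability at least $\frac23$. Its memory in bits, update time, and reporting time are polynomial in $\log(UV)$.

Every prefix has $B\le1+dR$, so a single $L=O(\log(2dNR))$ makes Theorem 10 valid for every $Q_n$. Index a vector by the atoms of level at most $L$ whose supports meet $[-R,R]^d$. Their labels have $K\log(2NR)$ bits. When $x_i$ arrives, add $\mathcal T\psi(x_i)$ to coordinate $\psi$. This takes at most $K(L+1)$ updates, each of magnitude at most $KR$. After $n$ points, the $\ell_1$ norm of the vector is $n\mathcal D_L(Q_n)$.

By Lemma 12 and Theorem 10, $\mathcal D_L(Q_n)\ge1/(KRN^2)$. Rounding each update to a multiple of a suitable $(2dNR)^{-O(1)}$ therefore changes every prefix norm by relative error at most $\frac14$. Feed the resulting integers to $O(\log(2N))$ independent sketches. Report their median, multiplied by the rounding unit and divided by $n$.

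By Hoeffding's inequality and a union bound over prefixes, with probability at least $0.99$ every report is within a factor of 2 of $\mathcal D_L(Q_n)$. Theorem 10 then gives the claim. ∎
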